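# When does sequential exogeneity make an impulse response causal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double machine learning for impulse response functions rests on two conditions: unconfoundedness, which concerns potential outcomes, and sequential exogeneity, which says that the past has no predictive content beyond the covariates. We ask what the second, testable, condition implies about the first. The confounder is an unobserved regime that survives each period with probability $\lambda$ and is otherwise drawn afresh. There may be a continuum of regimes, each with its own assignment rule and dynamics. We show that sequential exogeneity, in its Markov form, implies unconfoundedness unless $\lambda$ is an eigenvalue of the observed transition operator with a bounded eigenfunction. No faithfulness or rank condition is used. At an eigenvalue, we find all regime models compatible with the data and bound the bias at every horizon in terms of the multiplicity of the eigenvalue, whatever the number of regimes. For a simple eigenvalue the bound is of order $(1-\lambda)\log\frac1{1-\lambda}$, and its constant is attained in the limit. A further bound covers approximate exogeneity when the confounder acts through a scalar index.

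**JEL Classification:** C14 · C22 · C32 · C51

## 1 Introduction

Treatments that are assigned over time often respond to conditions which the researcher does not see and which last for a while. A central bank acts on its reading of the business cycle, a trader on a phase of market liquidity, and a physician on an episode of illness. The same conditions move the outcome of interest, so a comparison of treated and untreated periods need not measure a causal effect.

Ballinari and Wehrli (2024), henceforth BW, develop a double/debiased machine learning (DML) estimator for the impulse response function (IRF) of a binary treatment. Their Assumption 2 is unconfoundedness, which gives the IRF a causal meaning (Angrist, Jordà, & Kuersteiner, 2018; Rambachan & Shephard, 2021). Their Assumption 5 is sequential exogeneity: given the covariates, the observed past predicts neither treatment nor outcome. BW use the latter only to control estimation errors. It also restricts confounding, however, because a lasting confounder ordinarily makes the past informative. This raises the question of which confounders can be present when sequential exogeneity holds, and how much bias they can cause.

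Here, we answer this question for regimes that are redrawn at a constant rate, a standard model of structural breaks (Yao, 1984; see also Pesaran, Pettenuzzo, & Timmermann, 2006). Such a regime can hide in exactly one way: the covariates must already determine its optimal forecast. The forecast inherits the persistence of the regime, so this persistence must be an eigenvalue of the observed dynamics. Away from the eigenvalues, the IRF is causal at every horizon. At an eigenvalue of multiplicity $n$, the bias obeys the bound that applies to $n+1$ regimes, even if there are in fact infinitely many.

The closest earlier result is due to Bruns-Smith and Zhou (2023). They show, under a faithfulness condition, that the observed state of a decision process is Markov if and only if its confounders are memoryless. Hatt and Feuerriegel (2021) argue similarly for time-invariant confounders, and Karlsson and Krijthe (2022) derive testable implications of confounding from multiple environments. Faithfulness excludes cancellations by assumption. For regime models we determine all of the cancellations, and find that conditioning on a rational forecast produces one. Methods that use the past as a proxy for the hidden state (Hu & Shum, 2012; Cui et al., 2026) need it to be informative given the covariates, which fails in the case studied here. Sensitivity analyses restrict the explanatory power of the confounder (Chernozhukov, Cinelli, Newey, Sharma, & Syrgkanis, 2022) or its entropy (Jiang, Wei, & Kocaoglu, 2023). We require overlap within regimes, but allow infinite entropy.

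Several of our tools come from elsewhere. The sufficiency part of Theorem 1 is an instance of the criterion of Rogers and Pitman (1981) for a function of a Markov process to be Markov. That criterion is not necessary in general (Gurvits & Ledoux, 2005), and the new part is that it is necessary here. Bounding prediction errors by the information that a replaced hidden type can release is familiar from reputation games (Ekmekci, Gossner, & Wilson, 2012). Our extremal example combines the inconspicuous insider of Kyle (1985) with the filter for a rarely switching chain studied by Khasminskii and Zeitouni (1996).

Section 2 describes the setting, and Section 3 states the results. Section 4 discusses their use, Section 5 works through an example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Notation and identification

### 2.1 Notation

Let $Z_t=(Y_t,X_t,D_t)$, $t\in\mathbb Z$, be strictly stationary. The outcome $Y_t$ is square integrable and the treatment $D_t$ is binary. The covariates $X_t$, which may include lags, take values in a Borel subset $\mathcal X$ of a Euclidean space and have law $P_X$. Write $\mu_0(d,x,h)=\mathbb E[Y_{t+h}\mid D_t=d,X_t=x]$ and $e_0(x)=\Pr(D_t=1\mid X_t=x)$, and let $e_0$ be bounded away from zero and one. The estimand of BW is
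$$\theta_0^{(h)}=\mathbb E[\mu_0(1,X_t,h)-\mu_0(0,X_t,h)].$$

The information available before treatment is $\mathcal F_t=\sigma(X_t,Z_s:s<t)$. The new data of period $t$ are $O_t=(D_t,Y_t,X_{t+1})$, with generic value $o=(d,y,x')$. We denote the law of $O_t$ given $X_t=x$ by $Q(\mathrm do\mid x)$, and write $Q\phi(x)=\mathbb E[\phi(X_{t+1})\mid X_t=x]$. Assumption 5 of BW reads
$$\mathbb E[Y_{t+h}\mid\mathcal F_t,D_t]=\mu_0(D_t,X_t,h),\qquad \mathbb E[D_t\mid\mathcal F_t]=e_0(X_t).\tag{1}$$
Requiring (1) with every bounded function of $(Y_t,X_{t+1})$ as the outcome gives the following condition, which in turn implies (1) at all horizons.

**Assumption 1.** The law of $O_t$ given $\mathcal F_t$ is $Q(\cdot\mid X_t)$.

We return to the weaker form (1) in Section 3.3. For $\lambda\in(0,1)$, define
$$\mathcal E_\lambda=\{\phi\in L_\infty(P_X):Q\phi=\lambda\phi\},\qquad n_\lambda=\dim\mathcal E_\lambda .$$
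We call $\lambda$ a *resonance* if $n_\lambda>0$. Assumption 1 and the numbers $n_\lambda$ depend only on the law of the observed process. Logarithms are natural throughout.

### 2.2 Identification

Let $U_t$ be an unobserved variable in a standard Borel space, with $(Z_t,U_t)$ strictly stationary, and let $\mathcal G_t=\mathcal F_t\vee\sigma(U_s:s\le t)$. The causal IRF is
$$\theta_*^{(h)}=\mathbb E[Y_{t+h}(1)-Y_{t+h}(0)],$$
where $Y_{t+h}(d)$ is the integrable potential outcome under $D_t=d$. We require unconfoundedness only given the hidden variable.

**Assumption 2.** For all $t$ and $h$, the following holds.

1. $(Y_{t+h}(1),Y_{t+h}(0))\perp D_t\mid\mathcal G_t$, and $Y_{t+h}=Y_{t+h}(D_t)$.
2. The latent propensity score $e_{*,t}=\Pr(D_t=1\mid\mathcal G_t)$ lies in $(0,1)$.

**Assumption 3.** There are $\lambda\in(0,1)$, a probability measure $\pi$ and a kernel $q_u(\mathrm do\mid x)$ such that the following holds.

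1. Given $\mathcal G_t$, the variables $O_t$ and $U_{t+1}$ are independent, with laws $q_{U_t}(\cdot\mid X_t)$ and $\lambda\delta_{U_t}+(1-\lambda)\pi$.
2. For some Markov kernel $\bar q$, we have $q_u(\cdot\mid x)\ll\bar q(\cdot\mid x)$ for all $u$ and $x$.
3. There is a measurable map $\hat u$ such that, for all $u$ and $x$, $\hat u(O_0,O_1,\dots)=u$ almost surely when $X_0=x$ and the regime is held at $u$ forever.

Assumption 3.1 is the substantive restriction. The regime is exogenous, it is redrawn at a constant rate, and within a regime the past matters only through $X_t$. Every two-state switching model (Hamilton, 1989) with positively autocorrelated regimes has these hidden dynamics. No functional form is imposed on $q_u$.

Assumption 3.2 is automatic for countably many regimes. Assumption 3.3 says that a regime which lasted forever could be recognized. By the ergodic theorem, it holds if each regime is positive Harris recurrent and distinct regimes have distinct stationary laws of $(X_t,O_t)$. If $\mathcal X$ is finite and every regime is irreducible, it can always be arranged by merging regimes with the same kernel.

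## 3 Confounding under sequential exogeneity

We proceed in three steps. We first find the regime models that are compatible with Assumption 1, then bound the bias they cause, and finally let exogeneity hold only approximately.

### 3.1 The regimes that can hide

Call a pair $(\pi,\phi)$ *admissible* if $\phi_u(x)\ge-1$ is jointly measurable and, almost everywhere,
$$\int\phi_u(x)\,\pi(\mathrm du)=0,\qquad Q\phi_u(x)=\lambda\phi_u(x).$$

**Theorem 1.** *Let Assumption 1 hold.*

1. *Under Assumption 3, there is an admissible pair $(\pi,\phi)$ such that the law of $U_t$ given $\mathcal F_t$ is $(1+\lambda\phi_u(X_t))\pi(\mathrm du)$ and, for $\pi\otimes P_X$-almost all $(u,x)$,*
$$q_u(\mathrm do\mid x)=\frac{1+\phi_u(x')}{1+\lambda\phi_u(x)}\,Q(\mathrm do\mid x).\tag{2}$$
2. *Conversely, for every admissible pair, (2) defines a stationary process that satisfies Assumptions 3.1 and 3.2 and has the given observed law.*
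3. *Under Assumptions 2 and 3, if $\lambda$ is not a resonance, then for all $h$*
$$(Y_{t+h}(1),Y_{t+h}(0))\perp D_t\mid X_t\qquad\text{and}\qquad\theta_*^{(h)}=\theta_0^{(h)}.$$

The process in part 2 is a causal model whenever its latent propensity scores lie in $(0,1)$, for instance when $\phi>-1$. Potential outcomes are obtained by running it forward from $(X_t,U_t)$ with $D_t$ set to $d$.

The theorem does not require the regime to be more persistent than the data. Short-lived regimes are excluded as well. Three examples show how many resonances there can be.

(i) *Finite memory.* If $X_{t+k}$ is independent of $X_t$ for some $k$, then $\lambda^k\phi=Q^k\phi$ is constant, hence zero. There is no resonance.

(ii) *Gaussian autoregressions.* Let $X_t$ be a stable Gaussian VAR in companion form. For large $k$, $Q^k$ contracts the Hermite polynomials of degree $j$ by a factor $\rho^j$ with $\rho<1$. Eigenfunctions with $\lambda>0$ are therefore polynomials, and a bounded polynomial is constant. There is again no resonance, however persistent the covariates are.

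(iii) *Discrete covariates.* If $\mathcal X$ is finite, there are at most $|\mathcal X|-1$ resonances.

In cases (i) and (ii), sequential exogeneity implies unconfoundedness without any knowledge of $\lambda$. In case (iii), Theorem 1 yields the exact identified set for the impact effect. For $\phi\in\mathcal E_\lambda$, let $m_d$ be the mean of $\phi(X_{t+1})$ and $v_d$ its covariance with $Y_t$, both given $X_t$ and $D_t=d$. Put
$$B(\phi)=\mathbb E\left[(m_1-m_0)\left(\frac{(1-e_0(X_t))\,v_1}{1+m_1}+\frac{e_0(X_t)\,v_0}{1+m_0}\right)\right].$$

**Corollary 1.** *Let Assumption 1 hold with $X_t$ a finite irreducible chain, and fix $\lambda$. Consider the models that have this observed law, satisfy Assumptions 2 and 3, and are irreducible in every regime. The values of $\theta_0^{(0)}-\theta_*^{(0)}$ in these models are exactly the integrals $\int B\,\mathrm d\pi$, where $\pi$ ranges over the probability measures with mean zero on $\{\phi\in\mathcal E_\lambda:\phi>-1\}$. They form an interval.*

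### 3.2 The size of the bias at a resonance

To cover all horizons and general covariates, we add overlap within regimes and a tail condition on the observed law.

**Assumption 4.** For some $0<\eta\le1/2$ and $\sigma_h<\infty$, the following holds.

1. $\eta\le e_{*,t}\le1-\eta$.
2. $\mathbb E[\exp\{s(Y_{t+h}-\mu_0(D_t,X_t,h))\}\mid D_t,X_t]\le\exp(s^2\sigma_h^2/2)$ for all $s\in\mathbb R$.

Set $C_0=1$ and $C_h=2\sqrt h$ for $h\ge1$, and define
$$\kappa(\eta)^2=\frac{1-\eta}{\eta^2}+\frac{\eta}{(1-\eta)^2},$$
$$\iota(\lambda,m)=-\Big(\lambda+\frac{1-\lambda}m\Big)\log\Big(\lambda+\frac{1-\lambda}m\Big)-(m-1)\frac{1-\lambda}m\log\frac{1-\lambda}m .$$
The number $\iota(\lambda,m)$ is the entropy rate of the regime process when there are $m$ equally likely regimes. It vanishes for $m=1$.

**Theorem 2.** *Under Assumptions 1–4, if $n_\lambda<\infty$, then for every $h\in\mathbb N_0$*
$$\big|\theta_0^{(h)}-\theta_*^{(h)}\big|\le C_h\,\kappa(\eta)\,\sigma_h\,\iota(\lambda,n_\lambda+1).\tag{3}$$
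*If there are at most $m$ regimes, (3) also holds with $m$ in place of $n_\lambda+1$, whatever the value of $n_\lambda$.*

Neither $\pi$ nor the number of regimes appears in (3). For fixed $n\ge1$ and $\lambda\to1$,
$$\iota(\lambda,n+1)\sim\frac n{n+1}(1-\lambda)\log\frac1{1-\lambda}.$$
The bound is nearly linear in the rate of breaks because the bias is a product of two errors, one in each nuisance function. The next theorem shows that neither the logarithm nor the factor $C_h$ can be reduced.

**Theorem 3.** *Fix $h\in\mathbb N_0$ and $\zeta>0$. There is an $\eta<1/2$ such that, for every $\lambda$ sufficiently close to one, some model with two regimes and finite $\mathcal X$ satisfies Assumptions 1–4 and has $n_\lambda=1$, $\theta_0^{(h)}=0$ and*
$$\big|\theta_*^{(h)}\big|\ge(1-\zeta)\,C_h\,\kappa(\eta)\,\sigma_h\,\iota(\lambda,2).$$

In these models the observed treatments are independent fair coin flips, and $\eta\to1/2$ as $\zeta\to0$. We do not claim that $\kappa(\eta)$ is optimal for each fixed $\eta$.

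### 3.3 Approximate exogeneity

Data cannot confirm an exact restriction. When the confounder affects mean outcomes through a scalar index, identification is stable under small violations, and only the outcome part of (1) is involved. We measure the violation by
$$R_h=\big\|\mathbb E[Y_{t+h}\mid\mathcal F_t,D_t]-\mu_0(D_t,X_t,h)\big\|_2 .$$
Thus $R_h^2$ is the reduction in mean squared forecast error from using the entire past.

**Assumption 5.** There is a centered, square integrable $H_t=H(U_t)$ such that the following holds.

1. $\mathbb E[Y_{t+h}(d)\mid\mathcal G_t]=a(d,X_t)+b(d,X_t)H_t$, with $1\le|b|\le L$.
2. $\sum_{j=0}^k\gamma_j\,\mathbb E[H_{t+j}\mid\mathcal G_t,D_t]=0$, for constants with $\sum_{j=1}^k|\gamma_j|=1$.

The assignment rule is unrestricted. Part 1 holds for two regimes if the gap between their outcome regressions is bounded and bounded away from zero. Part 2 holds under Assumption 3.1 with $(\gamma_0,\gamma_1)=(-\lambda,1)$. By the Cayley–Hamilton theorem, it also holds for any function of an exogenous finite Markov chain and any coordinate of an exogenous VAR.

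Let $w_0=D_t/e_0(X_t)-(1-D_t)/(1-e_0(X_t))$, and define the distance from resonance as
$$\Delta=\inf_{\psi}\Big\|\sum_{j=0}^k\gamma_j\,\mathbb E[\psi(D_{t+j},X_{t+j})\mid D_t,X_t]\Big\|_2,$$
where $\psi(D_t,X_t)$ has mean zero and variance one.

**Theorem 4.** *Under Assumptions 2 and 5, if $\Delta>0$, then*
$$\big|\theta_0^{(h)}-\theta_*^{(h)}\big|\le\frac{L\,\|w_0\|_2}{\Delta}\,R_h .$$
*In particular, (1) implies $\theta_0^{(h)}=\theta_*^{(h)}$.*

Under Assumption 1, $\Delta>0$ whenever no root of $\sum_j\gamma_jz^j$ lies in the spectrum of the transition operator of $(D_t,X_t)$ on centered square integrable functions. The proof is a nonparametric form of quasi-differencing (Blundell & Bond, 2000). Ackerberg, Frazer, Kim, Luo, and Su (2023) show how hidden and observed persistence can be confused in linear models of that kind.

## 4 Considerations on the practical use of the results

### 4.1 Confidence intervals

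Suppose that $\sqrt T(\hat\theta^{(h)}-\theta_0^{(h)})$ is asymptotically normal with a consistent variance estimator $\widehat V^{(h)}$, as in Theorems 4 and 5 of BW. Let $\bar b_h$ bound the right-hand side of (3) over the values of $\lambda$ under consideration. Then
$$\hat\theta^{(h)}\pm\Big(\Phi^{-1}(1-\alpha/2)\sqrt{\widehat V^{(h)}/T}+\bar b_h\Big)$$
covers $\theta_*^{(h)}$ with asymptotic probability at least $1-\alpha$. The multiplicity $n_\lambda$ is discontinuous in $Q$, so it should be bounded conservatively.

For example, take monthly data, $\lambda=0.98$, $n_\lambda=1$ and $\eta=1/4$. Then $\iota\approx0.056$ and the bound on impact is about $0.20\,\sigma_0$. A fair-coin experiment with 234 months, the sample length in BW's application, and outcome standard deviation $\sigma_0$ has a standard error of $0.13\,\sigma_0$. Resonance can therefore matter at macroeconomic sample sizes.

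### 4.2 Forecasts as covariates

If $X_t$ determines the posterior law of the regime, Assumption 1 holds by construction. With two regimes whose propensity scores differ, a rational forecast of $D_t$ together with the remaining covariates determines this posterior. Angrist et al. (2018) and BW condition on a futures-based forecast of the policy decision. Such a covariate makes sequential exogeneity more plausible, but it can also create a resonance. Theorem 2 is then the relevant result.

Constructed covariates can have the same effect. If $\xi_t$ is a bounded, nonzero one-step forecast error, then including $\sum_{j\ge0}\lambda^j\xi_{t-1-j}$ in $X_t$ makes $\lambda$ a resonance.

### 4.3 Confounders without persistence

A serially independent confounder never violates Assumption 1, and no result here excludes it. The same holds for measurement of the bias it causes. Sequential exogeneity is informative only about confounders that last.

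## 5 An illustrative example

Let $S_t=2D_t-1$ and $Y_t$ be independent symmetric Markov chains on $\{-1,1\}$, each with autocorrelation $\rho\in(0,1)$, and let $X_t=(S_{t-1},Y_{t-1})$. Assumption 1 holds, and $\theta_0^{(h)}=0$ for every $h$. Write $x=(s,y)$. The resonances are $\rho$, with eigenfunctions $s$ and $y$, and $\rho^2$, with eigenfunction $sy$. For every other $\lambda$, the causal IRF is zero by Theorem 1.

Now let $\lambda=\rho$, and take two equally likely regimes with $\phi=\pm c(s+y)/2$, where $0<c<1$. Then $m_1-m_0=\pm c$ and $v_0=v_1=\pm c(1-\rho^2)/2$. Corollary 1 and Jensen's inequality give
$$\theta_0^{(0)}-\theta_*^{(0)}=\frac{c^2(1-\rho^2)}2\cdot\frac14\sum_{s,y=\pm1}\frac1{1+c(s+\rho y)/2}\ \ge\ \frac{c^2(1-\rho^2)}2 .$$
Replacing $s+y$ by $s-y$ reverses the sign. Two series that are fully independent of each other are thus compatible with every impact effect smaller than $(1-\rho^2)/2$ in absolute value.

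## 6 Conclusion

We have shown that sequential exogeneity has identifying content. Against regimes that are redrawn at a constant rate, it implies unconfoundedness except at the eigenvalues of the observed dynamics. At those eigenvalues, all compatible models have the form (2), and the multiplicity bounds their bias at every horizon. We have not settled whether a common eigenvalue remains necessary when the regime foll000ows an arbitrary finite chain with an invertible transition matrix and acts nonseparably. Extending the stability bound of Theorem 4 beyond a scalar index is also left for future work.

## Proofs

Let $F^n_{x,u}$ be the law of $(O_0,\dots,O_{n-1})$ when the process in Assumption 3.1 starts from $(X_0,U_0)=(x,u)$. Let $P^n_{x,u}$ be the same law when the regime is held at $u$.

**Lemma 1.** *Let Assumption 3 hold, fix $x$, and let $\nu$ be a finite signed measure on the regimes. If $\int F^n_{x,u}\,\nu(\mathrm du)=0$ for all $n\ge1$, then $\nu=0$.*

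*Proof of Lemma 1.* Let $\bar F^n_x=\int F^n_{x,u}\,\pi(\mathrm du)$. Conditioning on the time $j$ of the first fresh draw gives
$$F^n_{x,u}=\lambda^{n-1}P^n_{x,u}+(1-\lambda)\sum_{j=1}^{n-1}\lambda^{j-1}\,P^j_{x,u}\otimes\bar F^{n-j},$$
where $\otimes$ continues the path from $X_j$ with the kernel $\bar F^{n-j}$. This kernel does not depend on $u$. Integrating against $\nu$ and using $\lambda>0$, induction on $n$ shows that $\int P^n_{x,u}\,\nu(\mathrm du)=0$ for all $n$.

Cylinder sets determine a finite signed measure, so $\int P^\infty_{x,u}\,\nu(\mathrm du)=0$. By Assumption 3.3, the value of this measure on the event $\{\hat u\in A\}$ is $\nu(A)$. Hence $\nu=0$. ∎

*Proof of Theorem 1.*

**Part 1.** The stationary law of $U_t$ is $\pi$. We first show that $U_t$ has a conditional density given $X_t$. Let $\Lambda$ be the law of $(X_t,U_t)$, and let $K$ be the transition of this pair when the regime is held fixed. Stationarity gives $\Lambda=\lambda\Lambda K+(1-\lambda)P_X\otimes\pi$, so
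$$\Lambda=(1-\lambda)\sum_{n\ge0}\lambda^n(P_X\otimes\pi)K^n .$$
By Assumption 3.2, the $n$th term is absolutely continuous with respect to $P_n\otimes\pi$, where $P_n$ is the law of the covariates after $n$ steps of $\bar q$ from $P_X$. Thus $\Lambda$ is dominated by a product measure with second factor $\pi$. The law of $U_t$ given $X_t=x$ therefore has a jointly measurable density with respect to $\pi$. Write it as $1+\lambda\phi_u(x)$, so that $\int\phi_u(x)\pi(\mathrm du)=0$.

Let $\Pi_t$ and $\bar\Pi_t$ be the laws of $U_t$ given $\mathcal F_t$ and given $X_t$. By Assumption 3.1, the corresponding conditional laws of $(O_t,\dots,O_{t+n-1})$ are $\int F^n_{X_t,u}\Pi_t(\mathrm du)$ and $\int F^n_{X_t,u}\bar\Pi_t(\mathrm du)$. By Assumption 1, these coincide. Since the $\sigma$-fields are countably generated, they coincide as measures, for all $n$, outside a single null set. Lemma 1 with $\nu=\Pi_t-\bar\Pi_t$ now gives
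$$\Pi_t(\mathrm du)=(1+\lambda\phi_u(X_t))\,\pi(\mathrm du).$$

Let $\Pi_t^+$ be the law of $U_t$ given $\mathcal F_{t+1}$. Assumption 3.1 implies $\Pi_{t+1}=\lambda\Pi_t^++(1-\lambda)\pi$, whence
$$\Pi_t^+(\mathrm du)=(1+\phi_u(X_{t+1}))\,\pi(\mathrm du).\tag{A1}$$
In particular $\phi\ge-1$, after a change on a null set. We can now factor the law of $(X_t,U_t,O_t)$ in two ways:
$$P_X(\mathrm dx)\,\pi(\mathrm du)\,(1+\lambda\phi_u(x))\,q_u(\mathrm do\mid x)=P_X(\mathrm dx)\,Q(\mathrm do\mid x)\,(1+\phi_u(x'))\,\pi(\mathrm du).$$
As $1+\lambda\phi\ge1-\lambda>0$, this proves (2). Integrating (2) over $o$ gives $Q\phi_u=\lambda\phi_u$.

**Part 2.** Admissibility makes (2) a probability kernel outside a null set, on which we set $q_u=Q$. Draw $(X_0,U_0)$ from $(1+\lambda\phi_u(x))P_X(\mathrm dx)\pi(\mathrm du)$ and run the dynamics of Assumption 3.1.

Suppose that the law of $U_t$ given $(X_0,O_0,\dots,O_{t-1})$ is $(1+\lambda\phi_u(X_t))\pi(\mathrm du)$. By (2), the conditional law of $(U_t,O_t)$ is then
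$$(1+\phi_u(x'))\,\pi(\mathrm du)\,Q(\mathrm do\mid X_t).$$
Integrating out $u$ shows that $O_t$ has conditional law $Q(\cdot\mid X_t)$. Given $O_t$ as well, $U_t$ has the law (A1), so $U_{t+1}$ has the law $(1+\lambda\phi_u(X_{t+1}))\pi(\mathrm du)$. By induction, the observed process has the required law and the law of $(X_t,U_t)$ does not depend on $t$. The process is therefore stationary and extends to $\mathbb Z$. Assumption 3.2 holds with $\bar q=Q$.

**Part 3.** Admissibility gives $\int|\phi_u(x)|\pi(\mathrm du)\le2$. By Fubini's theorem,
$$\int g(u)\phi_u(\cdot)\,\pi(\mathrm du)\in\mathcal E_\lambda\quad\text{for every bounded measurable }g.\tag{A2}$$
If $n_\lambda=0$, it follows that $\phi=0$ almost everywhere. Then (2) gives $e_{*,t}=e_0(X_t)$. By Assumption 2.1,
$$\Pr(D_t=1\mid\mathcal G_t,Y_{t+h}(1),Y_{t+h}(0))=e_0(X_t).$$
This implies unconfoundedness given $X_t$, and hence $\mu_0(d,X_t,h)=\mathbb E[Y_{t+h}(d)\mid X_t]$. ∎

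*Proof of Corollary 1.* The kernel (2) is irreducible exactly when $\phi_u>-1$, and its propensity scores then lie in $(0,1)$. Assumption 3.3 holds after merging identical kernels. By Theorem 1, the models under consideration are thus those generated by the stated measures $\pi$.

Under (2), the mean of $Y_t$ given $X_t$, $D_t=d$ and the regime $\phi$ is $\mu_0(d,X_t,0)+v_d/(1+m_d)$. Therefore
$$\theta_*^{(0)}-\theta_0^{(0)}=\int\mathbb E\left[(1+\lambda\phi(X_t))\Big(\frac{v_1}{1+m_1}-\frac{v_0}{1+m_0}\Big)\right]\pi(\mathrm d\phi).$$
Since $\lambda\phi=e_0m_1+(1-e_0)m_0$, we have
$$\frac{1+\lambda\phi}{1+m_1}=1-\frac{(1-e_0)(m_1-m_0)}{1+m_1},\qquad\frac{1+\lambda\phi}{1+m_0}=1+\frac{e_0(m_1-m_0)}{1+m_0}.$$
The integrand is thus $\mathbb E[v_1-v_0]-B(\phi)$. The first term is linear in $\phi$ and integrates to zero. The values form an interval because the set of measures $\pi$ is convex. ∎

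*Proof of Theorem 2.* We drop the horizon from $\theta$ and $\mu$. With $I$ denoting conditional mutual information, put
$$J=I(U_t;O_t\mid X_t),\qquad I_D=I(U_t;D_t\mid X_t),\qquad I_Y=I(U_t;Y_{t+h}\mid D_t,X_t).$$

**Step 1: The multiplicity bounds $J$.** Let $r(u,x)=1+\phi_u(x)$, and let double integrals refer to $\pi\otimes P_X$. By (A1), $r$ is the density of $(U_t,X_{t+1})$. It is therefore the kernel of the operator $g\mapsto\mathbb E[g(U_t)\mid X_{t+1}=\cdot\,]$, a contraction from $L_2(\pi)$ to $L_2(P_X)$.

By (A2) and the density of bounded functions, the range of this operator lies in the span of $\mathcal E_\lambda$ and the constants. Its rank $\ell$ is thus at most $n_\lambda+1$, and also at most the number of regimes. The squared Hilbert–Schmidt norm of a contraction is at most its rank, so
$$\iint r^2\le\ell .$$

The density of $(U_t,X_t)$ is $\lambda r+1-\lambda$. Taking the expected logarithm of the likelihood ratio in (2) gives
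$$J=\iint f(r),\qquad f(r)=r\log r-(\lambda r+1-\lambda)\log(\lambda r+1-\lambda).\tag{A3}$$
For $r>0$,
$$f''(r)=\frac1r-\frac{\lambda^2}{\lambda r+1-\lambda}>0,\qquad f'''(r)=-\frac1{r^2}+\frac{\lambda^3}{(\lambda r+1-\lambda)^2}<0 .$$
Hence the function
$$G(r)=\frac{f(r)+(r-1)f(0)}r=f(0)+\int_0^1f'(sr)\,\mathrm ds$$
is increasing and concave on $(0,\infty)$. Substitution shows that $G(m)=\iota(\lambda,m)$. Since $\iint r=1$, Jensen's inequality for the probability density $r$ yields
$$J=\iint r\,G(r)\le G\Big(\iint r^2\Big)\le\iota(\lambda,\ell).\tag{A4}$$

**Step 2: $J$ bounds $I_D$ and $I_Y$.** Clearly $I_D\le J$. By the chain rule,
$$I_D+I_Y\le I(U_t;O_t,\dots,O_{t+h}\mid X_t)\le\sum_{j=0}^hI(U_t,U_{t+j};O_{t+j}\mid X_t,O_t,\dots,O_{t+j-1}).$$
By Assumptions 1 and 3.1, each summand is the expected Kullback–Leibler divergence of $q_{U_{t+j}}(\cdot\mid X_{t+j})$ from $Q(\cdot\mid X_{t+j})$, which equals $J$. Maximizing $z((h+1)J-z)$ over $0\le z\le J$ gives
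$$2\sqrt{I_DI_Y}\le C_hJ.\tag{A5}$$

**Step 3: $I_D$ and $I_Y$ bound the bias.** Let $\mu_*=\mathbb E[Y_{t+h}\mid D_t,X_t,U_t]$, and let $w_*$ be $w_0$ with $e_{*,t}$ in place of $e_0(X_t)$. We have $\mathbb E[w_*\mu_*]=\theta_*$, while $\mathbb E[w_*\mu_0]$, $\mathbb E[w_0\mu_*]$ and $\mathbb E[w_0\mu_0]$ all equal $\theta_0$. This gives the identity of Chernozhukov et al. (2022),
$$\theta_*-\theta_0=\mathbb E[(w_*-w_0)(\mu_*-\mu_0)].$$

Likewise $\mathbb E[w_*w_0]=\mathbb E[w_0^2]$. With $\chi(p)=1/p+1/(1-p)$, it follows that
$$\mathbb E(w_*-w_0)^2=\mathbb E[\chi(e_{*,t})-\chi(e_0(X_t))].$$
The information $I_D$ is the same expression with $\chi$ replaced by $\omega(p)=p\log p+(1-p)\log(1-p)$. On $[\eta,1-\eta]$, we have $\chi''(p)/\omega''(p)=2\kappa(p)^2\le2\kappa(\eta)^2$. Thus $2\kappa(\eta)^2\omega-\chi$ is convex there, and Jensen's inequality given $X_t$ shows that
$$\mathbb E(w_*-w_0)^2\le2\kappa(\eta)^2I_D .$$

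If a law $P$ is sub-Gaussian with variance proxy $\sigma^2$, the means of $P'$ and $P$ differ by at most $\{2\sigma^2\mathrm{KL}(P'\|P)\}^{1/2}$ (Boucheron, Lugosi, & Massart, 2013, Lemma 4.18). Applying this conditionally gives $\mathbb E(\mu_*-\mu_0)^2\le2\sigma_h^2I_Y$. By the Cauchy–Schwarz inequality,
$$|\theta_*-\theta_0|\le2\kappa(\eta)\sigma_h\sqrt{I_DI_Y}.$$
Together with (A4), (A5) and the monotonicity of $G$, this proves both claims. ∎

*Proof of Theorem 3.* Fix $0<\delta<1/4$. The constants in $O(\cdot)$ depend only on $h$.

**Step 1: The observed law.** Let $S_t=2D_t-1$ and $W_t$ be fair signs, independent of each other and of the past.

- If $h=0$, put $Y_t=W_t$ and $\xi_t=(S_t+W_t)/2$.
- If $h\ge1$, put $Y_t=S_t+\dots+S_{t-h+1}$ and $\xi_t=S_t$.

The covariates consist of the lags of $S_t$ that appear in $Y_t$ and a variable $M_t$. The latter takes values in a finite grid in $[-1,1]$ that contains $\pm1$ and has mesh at most $\tau\in(0,1-\lambda]$. Let
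$$\tilde M_t=\lambda M_t+\delta(1-\lambda^2M_t^2)\,\xi_t\in(-1,1).$$
We obtain $M_{t+1}$ by rounding $\tilde M_t$ at random and without bias. An independent coin decides whether it is rounded to $\pm1$, with probability $\tau$, or to the adjacent grid points.

Take a stationary version of this chain. Assumption 1 holds, $e_0=1/2$ and $\theta_0^{(h)}=0$. Assumption 4.2 holds with $\sigma_h^2=\max(h,1)$. Moreover, $M\in\mathcal E_\lambda$.

**Step 2: The resonance is simple.** Let $\phi\in\mathcal E_\lambda$. Since $\phi=\lambda^{-h}Q^h\phi$, it depends only on $M$. The support of $M$ contains $\pm1$. After subtracting a multiple of $M$, we may assume that $\phi(1)=\phi(-1)$. Extend $\phi$ from the support by linear interpolation, and let $c$ be its Lipschitz constant. For $m$ in the support,
$$\lambda\phi(m)=(1-\tau)\,\mathbb E\,\phi\big(T_\xi(\lambda m)\big)+\tau\phi(1),\qquad T_\xi(z)=z+\delta(1-z^2)\xi .$$
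Each $T_\xi$ is increasing on $[-1,1]$ and $\mathbb E\,T_\xi(z)=z$, so $\mathbb E|T_\xi(z)-T_\xi(z')|=|z-z'|$. It follows that $\lambda c\le(1-\tau)\lambda c$. Thus $\phi$ is constant, hence zero, and $n_\lambda=1$.

**Step 3: The hidden regimes.** Apply Theorem 1.2 with two equally likely regimes $u=\pm1$ and $\phi_u=uM$. Put $N_t=U_t-\lambda M_t$. As $\mathbb E[U_t\mid X_t]=\lambda M_t$,
$$A:=\mathbb E N_t^2=\mathbb E(1-\lambda^2M_t^2).$$
Integrating the rounding out of (2), the density of the signs and the coin given $\mathcal G_t$, relative to their observed law, is
$$\frac{1+U_t\tilde M_t}{1+U_t\lambda M_t}=1+\delta N_t\xi_t .\tag{A6}$$
Assumption 4.1 therefore holds with $\eta=1/2-\delta$. Under a fixed regime $u$, the covariate $M$ never moves to $-u$ and moves to $u$ infinitely often. This verifies Assumption 3.3.

**Step 4: The causal effect.** Let $\mu_*(d)=\mathbb E[Y_{t+h}\mid\mathcal G_t,D_t=d]$. For $h=0$, write $z=\delta N_t/2$. By (A6), $\mu_*(1)=z/(1+z)$ and $\mu_*(0)=z/(1-z)$, so
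$$-\theta_*^{(0)}=2\,\mathbb E\frac{z^2}{1-z^2}\ge\frac{\delta^2A}2 .\tag{A7}$$

For $h\ge1$, (A6) gives $\mathbb E[S_s\mid\mathcal G_s]=\delta N_s$. Hence $\mu_*(d)=\delta\sum_{j=1}^h\mathbb E[N_{t+j}\mid\mathcal G_t,D_t=d]$, and
$$0=2\,\mathbb E[S_tY_{t+h}]=\theta_*^{(h)}+\delta\,\mathbb E[N_t(\mu_*(1)+\mu_*(0))].$$
Since $1-\lambda^2M_s^2\le2|N_s|$,
$$|N_{s+1}-N_s|\le2\delta|N_s|+(1-\lambda)+|U_{s+1}-U_s|+|M_{s+1}-\tilde M_s| .$$
Given $(\mathcal G_s,D_s)$, the last two terms have expectations at most $1-\lambda$ and $3\tau$. Iterating, for $1\le j\le h$,
$$\mathbb E[N_{t+j}\mid\mathcal G_t,D_t]=N_t+O(\delta|N_t|+1-\lambda).$$
We conclude that
$$-\theta_*^{(h)}=2h\,\delta^2A\,(1+O(\delta))+O(1-\lambda).\tag{A8}$$

**Step 5: Comparison with $J$.** Let $\Psi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$. By (A3) and stationarity,
$$J=\mathbb E[\Psi(M_t)-\Psi(\lambda M_t)]=\mathbb E[\Psi(M_{t+1})-\Psi(\tilde M_t)]+\mathbb E[\Psi(\tilde M_t)-\Psi(\lambda M_t)].$$
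The first term on the right is nonnegative by convexity. As $\Psi$ is uniformly continuous, we can choose $\tau$ so that this term is at most $1-\lambda$.

For the second term, $\Psi''(m)=1/(1-m^2)$, and $1-m^2$ changes by a relative amount of at most $2\delta$ between $\lambda M_t$ and $\tilde M_t$. Taylor's formula gives
$$J=\tfrac12\,\delta^2A\;\mathbb E[\xi_t^2]\,(1+O(\delta))+O(1-\lambda),\qquad J\ge\delta^2A/6 .\tag{A9}$$
Here $\mathbb E[\xi_t^2]$ equals $1/2$ for $h=0$ and $1$ for $h\ge1$. In both cases, (A7)–(A9) yield
$$|\theta_*^{(h)}|\ge(1-O(\delta))\,2C_h\sigma_hJ-O(1-\lambda).\tag{A10}$$

**Step 6: $J$ attains its bound.** Let $p=(1-\lambda)/2\to0$ with $\delta$ fixed, so that $\iota(\lambda,2)\sim p\log(1/p)$. By (A4) and (A9),
$$\mathbb E(1-\lambda|M_t|)\le A\le6\,\iota(\lambda,2)/\delta^2 .$$
By Markov's inequality, $1-\lambda|M_t|\le p\log^2(1/p)$ with probability tending to one. Convexity of $\Psi$ gives
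$$\Psi(M_t)-\Psi(\lambda M_t)\ge(1-\lambda)|M_t|\,\Psi'(\lambda|M_t|)\ge p\,|M_t|\log\frac1{1-\lambda|M_t|}\ge0 .$$
Taking expectations, $J\ge(1-o(1))\,\iota(\lambda,2)$.

Finally, $1-\lambda=o(\iota(\lambda,2))$, and $\kappa(1/2-\delta)\to2$ as $\delta\to0$. The claim follows from (A10) by taking first $\delta$ small and then $\lambda$ close to one. ∎

*Proof of Theorem 4.* Let $\psi(D_t,X_t)=\mathbb E[H_t\mid D_t,X_t]$, which has mean zero, and let
$$\varepsilon_t=\mathbb E[H_t\mid\mathcal F_t,D_t]-\psi(D_t,X_t).$$
Assumptions 2 and 5.1 give $\mu_0=a+b\psi$ and $R_h=\|b(D_t,X_t)\varepsilon_t\|_2\ge\|\varepsilon_t\|_2$.

Condition the recursion in Assumption 5.2 on $(D_t,X_t)$. Since $\mathbb E[\varepsilon_t\mid D_t,X_t]=0$, the law of iterated expectations gives
$$\sum_{j=0}^k\gamma_j\,\mathbb E[\psi(D_{t+j},X_{t+j})\mid D_t,X_t]=-\sum_{j=1}^k\gamma_j\,\mathbb E[\varepsilon_{t+j}\mid D_t,X_t].$$
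The right-hand side has norm at most $R_h$, so $\|\psi\|_2\le R_h/\Delta$.

Put $\bar b(x)=(1-e_0(x))b(1,x)+e_0(x)b(0,x)$, so that $|\bar b|\le L$. Using $\mathbb E[H_t\mid X_t]=e_0\psi(1,X_t)+(1-e_0)\psi(0,X_t)$, we find
$$\theta_0^{(h)}-\theta_*^{(h)}=\mathbb E[\bar b(X_t)(\psi(1,X_t)-\psi(0,X_t))]=\mathbb E[\bar b(X_t)\,w_0\,\psi(D_t,X_t)].$$
The Cauchy–Schwarz inequality completes the proof. ∎

## References

Ackerberg, D., Frazer, G., Kim, K., Luo, Y., & Su, Y. (2023). *Under-identification of structural models based on timing and information set assumptions.* Working paper.

Angrist, J. D., Jordà, Ò., & Kuersteiner, G. M. (2018). Semiparametric estimates of monetary policy effects: String theory revisited. *Journal of Business & Economic Statistics, 36*, 371–387.

Ballinari, D., & Wehrli, A. (2024). *Semiparametric inference for impulse response functions using double/debiased machine learning.* arXiv:2411.10009.

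Blundell, R., & Bond, S. (2000). GMM estimation with persistent panel data: An application to production functions. *Econometric Reviews, 19*, 321–340.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities.* Oxford University Press.

Bruns-Smith, D., & Zhou, A. (2023). *Confounding-robust fitted-Q-iteration under observed Markovian marginals.* arXiv:2302.00662, revised version.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., & Syrgkanis, V. (2022). *Long story short: Omitted variable bias in causal machine learning.* arXiv:2112.13398.

Cui, F., Fowler, C., Cai, X., Onnela, J.-P., Baker, J., & Valeri, L. (2026). *Proximal causal inference for time series from N-of-1 mobile device data.* arXiv:2610.22647.

Ekmekci, M., Gossner, O., & Wilson, A. (2012). Impermanent types and permanent reputations. *Journal of Economic Theory, 147*, 162–178.

Gurvits, L., & Ledoux, J. (2005). Markov property for a function of a Markov chain: A linear algebra approach. *Linear Algebra and its Applications, 404*, 85–117.

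Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica, 57*, 357–384.

Hatt, T., & Feuerriegel, S. (2021). *Sequential deconfounding for causal inference with unobserved confounders.* arXiv:2104.09323.

Hu, Y., & Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics, 171*, 32–44.

Jiang, Z., Wei, L., & Kocaoglu, M. (2023). *Approximate causal effect identification under weak confounding.* arXiv:2306.13242.

Karlsson, R. K. A., & Krijthe, J. H. (2022). *Detecting hidden confounding in observational data using multiple environments.* arXiv:2205.13935.

Khasminskii, R., & Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications, 63*, 1–10.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica, 53*, 1315–1335.

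Pesaran, M. H., Pettenuzzo, D., & Timmermann, A. (2006). Forecasting time series subject to multiple structural breaks. *Review of Economic Studies, 73*, 1057–1084.

Rambachan, A., & Shephard, N. (2021). *When do common time series estimands have nonparametric causal meaning?* Working paper.

Rogers, L. C. G., & Pitman, J. W. (1981). Markov functions. *Annals of Probability, 9*, 573–582.

Yao, Y.-C. (1984). Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches. *Annals of Statistics, 12*, 1434–1447.
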